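# No Temperature Suffices: Limits and a Repair of Importance Tempering for ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance weights lose their effect once a model interpolates its training set. Importance tempering replaces them with class-dependent margins, and it is known to work for linear models. We show that for neural networks it can fail however the temperatures are chosen. For every $\varepsilon>0$ we construct a five-class problem with one minority class on which worst-class error $\varepsilon$ is attainable. On this problem, minimum-norm ReLU networks of every depth $L\ge2$ have worst-class error at least $1-\varepsilon$, simultaneously for all temperatures. With three classes the error is at least $1/2-\varepsilon$. In the same model tempering is optimal for two classes, and both tempered linear models and undersampled networks succeed for any number of classes. We then give a repair. A two-layer network that interpolates tempered *targets* is Bayes consistent under the test distribution, for any number of classes and any signal distribution with finite variance. The repair extends to regression, a case left open when tempering was proposed.

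## 1 Introduction

An overparameterized network can fit every example of a rare class and still misclassify most new ones. Reweighting the loss does little about this, because the weights disappear from the max-margin problem that governs long training [2, 3, 4]. Lu, Ji, Izzo and Ying [1] proposed *importance tempering* (IT), which multiplies the logits of each example by a group temperature. Temperatures survive in the max-margin problem, where they become group margins. Their experiments show large gains in worst-group accuracy. They ask how to select the temperatures automatically, and how to obtain a similar correction for regression.

The first question presupposes that good temperatures exist. The evidence for this comes mainly from linear models, and from layer-peeled models that describe only the training features. We study the test error of minimum-norm ReLU networks directly. We use the data model of [1, 5], in which an input consists of a signal and of high-dimensional noise that can be used for memorization.

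With more than two classes, good temperatures need not exist. A rare class is recognized only if its margin is large. A large margin makes this class dominate the norm of the network, which then memorizes *every* class along one direction chosen to suit the rare one. That direction can be ruinous for another class.

### 1.1 Related Works

**Imbalanced Classification.** Class-dependent margins and temperatures appear in [1, 6, 7]. For linear models on Gaussian mixtures, margins inversely proportional to the group frequencies give good worst-group error [8, 9]. Mor and Carmon [10] reach the same conclusion for many classes. For networks, [1, 11] describe the tempered geometry of the layer-peeled model, and [1] shows that tempering removes its minority collapse [12]. Undersampling is minimax optimal for certain nonparametric binary problems [13]. To our knowledge, no earlier result rules out all temperatures on a problem that a tempered linear model solves.

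**Implicit Bias and Memorization.** Our noise model is the junk-features model of [14]. Shamir [15] showed that a linear max-margin classifier in this model minimizes a squared hinge loss on the signal, and we borrow his view of the norm as a price paid for residuals. Overfitting of scalar-output shallow networks is studied in [16, 17]. The nuclear norm relaxation and its dual certificates are familiar from layer-peeled models [18], and the low-rank bias of deep networks is studied in [19, 20, 21]. Many multi-class margin losses are inconsistent [22]. That fact does not explain our result, since the same constraints work for linear models.

### 1.2 Our Contributions

- We prove that no choice of temperatures, even one made with knowledge of the test distribution, makes minimum-norm ReLU networks robust to class imbalance (Theorem 1). The failure occurs at every depth $L\ge2$, on an open set of distributions, and for all nearly optimal networks.
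- We show that the failure needs a third class, a hidden layer and imbalance together. Removing any one of them restores a guarantee (Theorem 2).
- We prove that tempering the targets of a two-layer network has the effect that importance weighting is meant to have, in both classification and regression (Theorem 3).

## 2 Importance Tempering

### 2.1 Problem setup

We observe $n$ independent examples with inputs $x=(z,\xi)$. The signal $z\in\mathbb R^d$ and the label $y$ have a fixed joint law $P$. The noise $\xi\sim\mathcal N(0,I_N/N)$ is independent of them. We assume that a fixed linear functional of $z$ equals one almost surely, which supplies the first layer with a bias.

The model is the homogeneous network
$$q(x,\theta)=W_L\,\phi(W_{L-1}\cdots\phi(W_1x))\in\mathbb R^K,\qquad \phi(t)=\max(t,0),$$
with $\|\theta\|^2=\sum_l\|W_l\|_F^2$. The case $L=1$ is a linear model. The predicted class is a largest coordinate of $q$, with ties broken arbitrarily. We write $\pi_k$ for the frequency of class $k$, $P_k$ for its signal distribution, and $\mathrm{Err}_k(\theta)$ for its test error.

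### 2.2 The tempered minimum-norm problem

With temperatures $1/m_1,\dots,1/m_K$, IT applies the cross-entropy loss to $q(x_i,\theta)/m_{y_i}$. The associated problem is
$$\min_\theta\|\theta\|\quad\text{s.t.}\quad q(x_i,\theta)\in\mathcal M_{y_i}(m),\quad i=1,\dots,n,\tag{1}$$
where
$$\mathcal M_y(m)=\{v\in\mathbb R^K: v_y-v_j\ge m_y\text{ for all }j\ne y\}.$$
Limit directions of gradient flow are KKT directions of (1) [1, 4]. Minimizers of the loss with vanishing weight decay approach its global solutions after rescaling [23]. As in the geometric and statistical results of [1], we study global solutions.

We call a feasible $\theta$ an **$\eta$-solution** if $\|\theta\|$ is at most $1+\eta$ times the infimum over all networks of depth $L$ and any finite widths. For a given sample and $\eta>0$, the exact solutions at all sufficiently large widths are $\eta$-solutions.

**Remark 1.** Problem (1) is tempering on the features, the version in [1] that is defined for general groups. A second version tempers the last-layer classifiers. It is already known to have no effect for two classes, and to fail on some linear problems for all its hyperparameters [10].

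## 3 Importance Tempering for Label Shift

In this section $z$ ranges over a finite alphabet, encoded by the standard basis of $\mathbb R^d$. We call its values *symbols*. The task is statistically easy: one only has to count the classes at each symbol.

### 3.1 No Temperature Suffices

**Theorem 1.** *Let $0<\varepsilon<1/2$, and let $K=3$ or $K\ge5$. There is a $K$-class distribution $P$ on a finite alphabet such that, for every depth $L\ge2$, the following holds for some $\eta>0$.*

*Let the data come from any distribution on this alphabet within total variation distance $\eta$ of $P$, and let $N\ge n/\eta$. Then some function of $z$ has worst-class error at most $\varepsilon$. However, with probability tending to one as $n\to\infty$, every $\eta$-solution of (1), for every $m\in(0,\infty)^K$, satisfies*
$$\max_k\mathrm{Err}_k(\theta)\ \ge\ \begin{cases}1-\varepsilon,&K\ge5,\\ \tfrac12-\varepsilon,&K=3.\end{cases}$$
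*For $K\ge5$, the distribution $P$ has $K-1$ classes of equal frequency and one minority class.*

The proof is in Appendix B. The event in the theorem covers all $m$ at once, so the temperatures may depend on the sample, on a validation set, or on the distribution itself.

The next result locates the cause. Put $\mathcal E=\sum_k\mathrm{Err}_k$, and let $\mathcal E^*$ be its minimum over all classifiers. In Theorem 1 we have $\mathcal E^*\le K\varepsilon$.

**Theorem 2.** *Fix any distribution on a finite alphabet. Let $n\to\infty$ and $N/n\to\infty$, and consider $o(1)$-solutions of (1).*

- **(a) Two classes.** *If $K=2$, $L\ge2$ and $m_k=1/\pi_k$, then $\mathcal E=\mathcal E^*+o_P(1)$.*
- **(b) No hidden layer.** *If $L=1$ and $m_k=1/\pi_k$, then $\mathcal E\le K\mathcal E^*+o_P(1)$.*
- **(c) No imbalance.** *If $L\ge2$, the classes are undersampled to equal size, and $m_k=1$, then $\mathcal E\le C_K\mathcal E^*+o_P(1)$, where $C_K$ depends only on $K$.*

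The proof is in Appendix C. On the five-class problem of Theorem 1, one hidden layer raises the best tempered error from $O(\varepsilon)$ to $1-\varepsilon$. Discarding majority data brings it back to $O(\varepsilon)$.

### 3.2 How Does Importance Tempering Fail?

Consider $K\ge5$, and let the minority class have frequency $\tau$.

**The minority margin must be large.** Suppose that only classes $j$ and $k$ occur at a symbol $z$. We show that the network prefers $j$ to $k$ according to the sign of $\pi_jm_jP_j(z)-\pi_km_kP_k(z)$. This holds at every depth, whatever the network does elsewhere. A chain of such symbols forces the minority margin to exceed all others by a factor of order at least $1/\tau$, unless some class is already lost.

**The minority then chooses the geometry.** The squared cost of memorization is linear in the number of examples and quadratic in their margin. The minority therefore contributes at least order $\tau\cdot\tau^{-2}$, against order one for the rest. A hidden layer makes the network pay at least the nuclear norm of the memorized residuals. In our construction the cheapest residuals all lie along one vector $u\in\mathbb R^K$, determined by which classes the minority is confused with.

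**This geometry loses another class.** The classes present at a symbol are now memorized at positions on a line, and a test point falls at their weighted mean. If $u_b$ and $u_c$ are close, classes $b$ and $c$ must be placed very far apart to obtain their margins. A small number of their examples can then drag the mean out of the region of the correct class.

## 4 Tempering the Targets

Margin constraints allow a single line to meet the feasible sets of all classes. Equality constraints remove this freedom.

Let $P$ now be any law of $(z,y,g)$ with $\mathbb E\|z\|^2<\infty$, where $g$ is a group label. Let the test law $Q$ have a positive bounded density $w=dQ/dP$, with the noise law unchanged. For a target $T=T(z,y,g)$, consider
$$\min_\theta\|\theta\|\quad\text{s.t.}\quad q(x_i,\theta)=T_i,\quad i=1,\dots,n.\tag{2}$$
For binary linear models and $T=wy$, this is the cost-sensitive interpolation of [8, 9]. We define $\eta$-solutions of (2) as before.

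**Theorem 3.** *Let $L=2$, $n\to\infty$ and $N/n\to\infty$, and let $T$ be a bounded vector-valued target. Any $o(1)$-solutions of (2) satisfy $q(x,\theta)-\mathbb E_P[T\mid z]\to0$ in probability at a fresh input $x$. In particular:*

- **(a) Classification.** *For $T=w\,e_y$, the network classifies every training example correctly, and its error under $Q$ converges in probability to the Bayes error of $Q$.*
- **(b) Regression.** *For bounded real $y$ and $T=(wy,\,w)$, the predictor $q_1/q_2$ interpolates the training labels and converges in probability to $\mathbb E_Q[y\mid z]$.*

The proof is in Appendix D. Nothing is tuned. Taking $w\propto1/\pi_y$ gives $\mathcal E\to\mathcal E^*$, including on the problems of Theorem 1. The ratio in (b) is that of self-normalized importance sampling.

## 5 Discussion and Future Works

For multi-class networks, no rule for selecting class temperatures can have a distribution-free guarantee. For two-layer networks, tempered targets have such a guarantee in our model, and they also handle regression.

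The results have limits. They concern near-global solutions, and gradient flow may select other KKT points. The imbalance ratio in Theorem 1 is large, and we have not estimated it. The theorem does not cover tempering combined with a later adjustment of the logits. Finally, we do not know whether Theorem 3 holds for deeper networks with several outputs.

## Appendix A. The Cost of Memorization

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the nuclear norm. Put $\Xi=[\xi_1,\dots,\xi_n]$ and $G=\Xi^\top\Xi$. For $N\ge n$, the singular values of $\Xi$ lie within $\sqrt{n/N}+s$ of one with probability at least $1-2e^{-Ns^2/2}$ [24].

Let $\mathcal C(\theta)=\prod_l\|W_l\|_F$. We have $\|\theta\|^2\ge L\,\mathcal C^{2/L}$, with equality after a rescaling of the layers that preserves the function. An $o(1)$-solution therefore minimizes $\mathcal C$ up to a factor $1+o(1)$.

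Write $W_1x=Uz+V\xi$ and define
$$f(z)=q((z,0),\theta),\qquad r_i=q(x_i,\theta)-f(z_i),\qquad R=[r_1,\dots,r_n].$$

**Lemma 1.** *Let $L\ge2$.*

*(a) We have $\|R\|_*\le\|G\|^{1/2}\mathcal C$, and $\mathbb E_\xi\|q((z,\xi),\theta)-f(z)\|^2\le\mathcal C^2/N$ for every $z$.*

*(b) The sum of two networks with costs $\mathcal C_1,\mathcal C_2$ is computed by a network with $\mathcal C^{2/L}\le\mathcal C_1^{2/L}+\mathcal C_2^{2/L}$.*

*(c) Let $G$ be invertible. Let $E\in\mathbb R^{K\times n}$ have singular values $s_k$ and columns $E_i$ of norm at most $M$. Some network satisfies $q(x_i)=E_i$ for all $i$ and*
$$\mathcal C^{2/L}\le\sum_k\big(\|G^{-1}\|^{1/2}s_k\big)^{2/L}+O(M^{2/L}).$$

*Proof.* (a) We have $R=W_LH$, where $H$ collects the changes in the last hidden layer caused by the noise. Since $\phi$ is 1-Lipschitz,
$$\|H\|_F\le\|V\Xi\|_F\prod_{1<l<L}\|W_l\|_F.$$
Now use $\|W_LH\|_*\le\|W_L\|_F\|H\|_F$ and $\|V\Xi\|_F\le\|V\|_F\|G\|^{1/2}$. The second bound follows from the same Lipschitz estimate and $\mathbb E\|V\xi\|^2=\|V\|_F^2/N$.

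(b) Equalize the layer norms within each network and run the two in parallel. The squared layer norms add.

(c) By the singular value decomposition, $E=\sum_ku_kt_k^\top$ with $\|u_k\|=1$, $\|t_k\|=s_k$ and $\|t_k\|_\infty\le M$. The vector $v_k=\Xi G^{-1}t_k$ satisfies $v_k^\top\xi_i=t_{k,i}$ and $\|v_k\|\le\|G^{-1}\|^{1/2}s_k$. A width-one network computes $u_k\phi(v_k^\top\xi+M)$ at cost at most $\|v_k\|+O(M)$. Another computes $-Mu_k$ at cost $O(M)$. Add these over $k$, using (b) and the subadditivity of $s\mapsto s^{2/L}$. ∎

## Appendix B. Proof of Theorem 1

### B.1 A reduced problem

Put $p_{zy}=\pi_yP_y(z)$, and call $(z,y)$ a *cell* if $p_{zy}>0$. A *configuration* consists of:

- a decoder $F(h)=W_L\phi(\cdots W_2\phi(h))$ of any finite widths, with $\prod_{l\ge2}\|W_l\|_F\le1$;
- a base point $h_z$ and an output shift $c_z$ for each symbol;
- a code $\delta_{zy}$ for each cell.

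It is feasible for $m\in[0,\infty)^K$ if $F(h_z+\delta_{zy})+c_z\in\mathcal M_y(m)$ for every cell. Its cost is $\sum p_{zy}\|\delta_{zy}\|^2$. Let $J^*(m)$ be the infimum of the feasible costs. This function is nondecreasing in $m$ and positively homogeneous of degree two.

**Rank-one configurations.** List the classes present at $z$ in increasing order. Call $\ell=(z,j,k)$ a *link* if $j<k$ are consecutive in this list. For $u_1<\dots<u_K$, define positions $t_{zy}$ by
$$t_{zk}-t_{zj}=g_\ell:=\frac{m_j+m_k}{u_k-u_j}\quad\text{on every link},\qquad\sum_yp_{zy}t_{zy}=0.\tag{3}$$
Put $J(u)=\sum p_{zy}t_{zy}^2$. We claim that
$$J^*(m)\le J(u)\qquad\text{whenever }\|u\|=1.\tag{4}$$

To see this, choose for each symbol a line $v(t)=v(0)+tu$ such that, on each link, $v_k-v_j=-m_j$ at $t=t_{zj}$. This is possible because the links form a path. By (3), $v_k-v_j=m_k$ at $t=t_{zk}$.

At $t=t_{zy}$, the coordinates of $v$ along the list are then nondecreasing up to $y$ and nonincreasing after it. The steps adjacent to $y$ have size $m_y$. Making the coordinates of absent classes sufficiently negative gives $v(t_{zy})\in\mathcal M_y(m)$. The decoder $F(h)=u\phi(h)$ realizes these outputs, with codes $t_{zy}$, large scalar base points and suitable shifts. This proves (4).

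**Regular sequences.** We argue deterministically along sequences of samples, margins and networks such that
$$n\to\infty,\qquad n/N\to0,\qquad\|G-I\|\to0,\qquad\hat p\to p,\qquad m^{(n)}\to m.$$
Here $\hat p$ denotes the empirical frequencies, and $\theta_n$ is an $o(1)$-solution for the positive margins $m^{(n)}$. By homogeneity we normalize $\max_km_k^{(n)}=1$. We call such a sequence *regular*. Some coordinates of $m$ may be zero, and $o(n)$ examples may lie outside the cells.

**Lemma 2.** *On a regular sequence, $\limsup\mathcal C(\theta_n)^2/n\le J^*(m)$.*

*Proof.* Fix a feasible configuration of cost $J$. Let $\Delta$ have columns $\delta_{z_iy_i}$, with zero columns for examples outside the cells. Take $Uz=h_z$ and $V=\Delta G^{-1}\Xi^\top$. Then $V\Xi=\Delta$, and the network $F(Uz+V\xi)$ has $\mathcal C^2\le nJ+o(n)$. Add a fixed network computing $z\mapsto c_z$.

The outputs are now within $o(1)$ of $\mathcal M_{y_i}(m^{(n)})$, except for $o(n)$ outputs that are within $O(1)$. The required correction has bounded columns and Frobenius norm $o(\sqrt n)$, so it costs $o(\sqrt n)$ by Lemma 1(c). Lemma 1(b) gives a feasible network with $\mathcal C^2\le nJ+o(n)$. ∎

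By Lemma 1(a), the test output at $z$ is $f(z)+o_P(1)$. Thus, if $\liminf(f_k(z)-f_j(z))>0$, class $j$ is predicted at $z$ with probability tending to zero. In that case we say that $j$ is *lost* at $z$.

### B.2 Symbols with two classes

The next lemma holds for all temperatures and does not require solving the reduced problem.

**Lemma 3.** *Suppose that exactly two classes $j,k$ are present at $z$, and that $m_j+m_k>0$. On a regular sequence,*
$$f_j(z)-f_k(z)\ \longrightarrow\ \frac{p_{zj}m_j-p_{zk}m_k}{p_{zj}+p_{zk}}.$$

*Proof.* Rescale the layers so that $\prod_{l\ge2}\|W_l\|_F=1$. Then $q(x)=F(Uz+V\xi)$ for a decoder $F$, and $\|V\|_F\le\mathcal C$. For each cell, take as its code the shortest vector $V\xi_i$ among its examples. Take the columns of $U$ as base points, with zero shifts. This configuration is feasible for $m^{(n)}$. By Lemma 2, its cost is at most
$$(1+o(1))\|V\Xi\|_F^2/n\le J^*(m)+o(1).$$

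Let $\kappa$ be the Lipschitz constant of $\psi=F_j-F_k$. We have $\kappa\le\sqrt2$, and $\kappa>0$ because $\psi$ takes both signs. Put $b=\psi(Uz)=f_j(z)-f_k(z)$. By feasibility, the two cells of $z$ cost at least $\Psi_n(b)/\kappa^2$, where
$$\Psi_n(b)=p_{zj}(m_j^{(n)}-b)_+^2+p_{zk}(m_k^{(n)}+b)_+^2.$$
Let $b_n\in(-m_k^{(n)},m_j^{(n)})$ be the minimizer of $\Psi_n$.

We now change the configuration at $z$ only. The function $\psi$ is piecewise linear and positively homogeneous. Hence it has gradient $\kappa e$, for some unit vector $e$, on a nonempty open cone. Set
$$\delta_{zj}=(m_j^{(n)}-b_n)e/\kappa,\qquad\delta_{zk}=-(m_k^{(n)}+b_n)e/\kappa.$$
Move $h_z$ far enough into the cone that both displaced points remain in it. Choose $c_z$ so that $\psi(h_z)+c_{z,j}-c_{z,k}=b_n$, with all its other coordinates sufficiently negative.

The new configuration is feasible for $m^{(n)}$, and its cost at $z$ is $\Psi_n(b_n)/\kappa^2$. Its total cost is at least $J^*(m)-o(1)$, because $m^{(n)}\ge(1-o(1))m$. Comparing the two configurations and using $\kappa^2\le2$ gives $\Psi_n(b)-\min\Psi_n\to0$.

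The convex functions $\Psi_n$ converge locally uniformly to a function whose unique minimizer is the stated limit. Hence $b$ converges to it. ∎

### B.3 A dominant minority forces rank one

Fix the laws $P_y$ and the ratios among $\pi_1,\dots,\pi_{K-1}$, and put $\pi_K=\tau$. Suppose that class $K$ is never alone at a symbol. Let $\alpha_j$ be the total $P_K$-mass of the symbols at which $(z,j,K)$ is a link, and assume
$$\alpha_1>\dots>\alpha_{K-1}>0.\tag{5}$$

The function
$$J_0(u)=\sum_{j<K}\frac{\alpha_j}{(u_K-u_j)^2}$$
is convex on $\{\|u\|\le1,\ u_K>\max_{j<K}u_j\}$ and diverges when any denominator tends to zero. By homogeneity its minimizers lie on the unit sphere. They form a convex set, so there is exactly one, which we call $u^0$.

The Lagrange condition is $\nabla J_0(u^0)=-2J_0(u^0)u^0$. It gives $u_K^0>0>u_j^0$ and
$$|u_j^0|\,(u_K^0+|u_j^0|)^3=\alpha_j/J_0(u^0)\qquad(j<K).\tag{6}$$
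In particular $u_1^0<\dots<u_K^0$.

**Lemma 4.** *Fix $B>0$ and a neighborhood of $u^0$. The following holds for all sufficiently small $\tau$, independently of $L\ge2$. If $m_K=1$ and $0\le m_j\le B\tau$ for $j<K$, there is an increasing unit vector $u$ in the neighborhood such that every regular sequence with limiting margins $m$ satisfies*
$$\liminf\,(f_y(z)-f_j(z))\ \ge\ m_y-t_{zy}(u_y-u_j)\tag{7}$$
*for all cells $(z,y)$ and all $j\ne y$.*

*Proof.* In Steps 1–3 the limits are as $\tau\to0$, uniformly in the admissible $m$.

**Step 1: choice of $u$.** On a small closed neighborhood of $u^0$, the gaps $g_\ell$ not involving class $K$ are $O(\tau)$. The centering in (3) then gives
$$t_{zy}=O(\tau)\quad(y<K),\qquad t_{zK}=\frac1{u_K-u_j}+O(\tau)\quad\text{on a link }(z,j,K).\tag{8}$$
Thus $J/\tau\to J_0$ uniformly there. Let $u$ minimize $J$ over the unit vectors in this neighborhood. Then $u\to u^0$, so $u$ is eventually a local minimizer on the sphere. Since $J$ is homogeneous of degree $-2$, we have $\nabla J(u)=-2Ju$, where from now on $J=J(u)$.

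**Step 2: a dual certificate.** For a link $\ell=(z,j,k)$, put
$$\mu_\ell=\frac1{u_k-u_j}\sum_{y\ge k}p_{zy}t_{zy}.$$
This is nonnegative, because the positions are nondecreasing and centered. Define $\Lambda_{zy}\in\mathbb R^K$ by
$$p_{zy}\Lambda_{zy}=\sum_{\text{links }\ell\text{ at }z\text{ joining }y\text{ to some }y'}\mu_\ell\,(e_y-e_{y'}).$$
Telescoping gives $\langle\Lambda_{zy},u\rangle=t_{zy}$.

Let $\Lambda$ be the matrix with columns $\sqrt{p_{zy}}\Lambda_{zy}$, and let $S=\Lambda\Lambda^\top$. We have $\partial J/\partial g_\ell=2\mu_\ell(u_k-u_j)$ and $\nabla g_\ell=-g_\ell(e_k-e_j)/(u_k-u_j)$. Therefore
$$Su=\sum_\ell\mu_\ell g_\ell(e_k-e_j)=-\tfrac12\nabla J(u)=Ju.$$
Taking the inner product with $u$ gives
$$\sum_\ell\mu_\ell(m_j+m_k)=J.\tag{9}$$

**Step 3: $J$ is the simple top eigenvalue of $S$.** By (8), every $\mu_\ell$ is $O(\tau)$. The cells with $y<K$ have mass bounded below, so they contribute $O(\tau^2)$ to $S$. On a link $(z,j,K)$ we have $\Lambda_{zK}=t_{zK}(e_K-e_j)/(u_K-u_j)$. Hence
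$$S/\tau\ \longrightarrow\ S_0=\sum_{j<K}\frac{\alpha_j}{(u_K^0-u_j^0)^4}(e_K-e_j)(e_K-e_j)^\top,$$
and $S_0u^0=J_0(u^0)u^0$.

Flip the signs of the first $K-1$ coordinates. Then $S_0$ becomes nonnegative and irreducible, and $u^0$ becomes positive. By the Perron–Frobenius theorem, $J_0(u^0)$ is the simple top eigenvalue of $S_0$. Since $J/\tau\to J_0(u^0)$, the claim follows for small $\tau$ by continuity of eigenvalues.

**Step 4: the network attains the certificate.** Fix such a $\tau$ and a regular sequence. Let $\bar r_{zy}$ be the mean of $r_i$ over a cell. The matrix with columns $\sqrt{\hat p_{zy}}\,\bar r_{zy}$ equals $n^{-1/2}RO$, where $O$ has orthonormal columns. By Lemmas 1(a) and 2 and by (4), its nuclear norm is at most $\sqrt J+o(1)$.

Take any subsequential limit $\bar R$, with columns $\sqrt{p_{zy}}\,r_{zy}$. Then $\|\bar R\|_*\le\sqrt J$. By convexity,
$$f(z)+\bar r_{zy}\in\mathcal M_y(m^{(n)}).\tag{10}$$
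Adding the two constraints on a link cancels $f(z)$ and gives $\langle r_{zk}-r_{zj},e_k-e_j\rangle\ge m_j+m_k$. By (9) and Step 3,
$$J\le\sum_\ell\mu_\ell\langle r_{zk}-r_{zj},e_k-e_j\rangle=\langle\Lambda,\bar R\rangle\le\|\Lambda\|\,\|\bar R\|_*\le J.$$

Equality holds throughout. Every singular pair of $\bar R$ with a nonzero singular value must therefore be a top singular pair of $\Lambda$. That pair is unique up to sign, so $\bar R=uu^\top\Lambda$. Thus $\bar r_{zy}\to t_{zy}u$, and (7) follows from (10). ∎

### B.4 The construction for $K\ge5$

Put $\beta=\varepsilon/(3K^2)$ and $(a,b,c)=(K-3,K-2,K-1)$. Let $\pi_K=\tau$, and give the other classes equal frequencies. Consider the chain
$$K\to1\to\dots\to K-4\to c\to b\to a.$$
For $K=5$ this is $5\to1\to4\to3\to2$.

Each class has a *home* symbol, and there is an auxiliary symbol for each $j$ with $2\le j\le b$. For a parameter $\gamma\in(0,1)$, define the laws $P_y$ as follows.

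- For each arrow $j\to k$, class $k$ puts mass $\beta$ on the home of $j$.
- Each of the classes $b,c,K$ puts mass $\beta$ on the home of $a$.
- Class $j$ puts mass $\beta$ on auxiliary symbol $j$. Class $K$ puts mass $(c-j)\beta$ there if $j\le a$, and mass $(1+\gamma)\beta$ if $j=b$.
- Every class puts its remaining mass on its own home.

Each class has mass at least $1-K^2\beta=1-\varepsilon/3$ at home. So worst-class error $\varepsilon/3$ is attainable, and it suffices to show that some class is lost at home.

Condition (5) holds: $\alpha_1$ is the home mass of class $K$, and
$$(\alpha_2,\dots,\alpha_a,\alpha_b,\alpha_c)=\big((K-3)\beta,\dots,2\beta,\,(1+\gamma)\beta,\,\beta\big).$$
The logarithm of $s(u_K^0+s)^3$ has derivative in $[1,4]$ with respect to $\log s$. By (6), $|u_b^0|/|u_c^0|\le1+\gamma$ and $|u_a^0|/|u_b^0|\ge(2/(1+\gamma))^{1/4}$. Hence
$$\frac{u_b^0-u_a^0}{u_c^0-u_b^0}\ge\frac{(2/(1+\gamma))^{1/4}-1}{\gamma}.$$
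Fix $\gamma$ so small that this exceeds $2/\beta^2$. Put $B=2K\beta^{-K}$. Then fix $\tau<1/B$ so small that Lemma 4 applies and its vector $u$ satisfies
$$(u_b-u_a)/(u_c-u_b)\ge2/\beta^2.\tag{11}$$

Now take any regular sequence. For each arrow $j\to k$, the home of $j$ contains exactly the classes $j$ and $k$.

**Case 1: $\pi_jm_j<\beta\pi_km_k$ for some arrow $j\to k$.** By Lemma 3, class $j$ is lost at home.

**Case 2: $\pi_jm_j\ge\beta\pi_km_k$ for every arrow.** Following the chain gives $m_j\le B\tau m_K$ for all $j<K$. Since $B\tau<1$ and $\max_km_k=1$, we have $m_K=1$, and Lemma 4 applies. The last arrow also gives $m_a\le m_b/\beta$.

Let $z$ be the home of $a$. Its classes are $a<b<c<K$, with gaps $g_{ab},g_{bc},g_{cK}$. By (3),
$$\Big(\sum_yp_{zy}\Big)t_{zb}=p_{za}g_{ab}-p_{zc}g_{bc}-p_{zK}(g_{bc}+g_{cK}).$$
By (11) and $\pi_a=\pi_c$,
$$p_{za}g_{ab}\le\frac{2\pi_am_b}{\beta(u_b-u_a)}\le\frac{\beta\pi_cm_b}{u_c-u_b}\le p_{zc}g_{bc}.$$
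Since $g_{cK}>0$, it follows that $t_{zb}<0$. Now (7) gives
$$\liminf(f_b(z)-f_a(z))\ge m_b-t_{zb}(u_b-u_a)>0,$$
so class $a$ is lost at home.

In both cases, $\liminf\max_k\mathrm{Err}_k\ge1-\varepsilon/3$.

### B.5 The construction for $K=3$

Put $\beta=\varepsilon/6$ and use four symbols:

| | $z=1$ | $z=2$ | $z=3$ | $z=4$ |
|---|---|---|---|---|
| $P_1$ | $1-2\beta$ | $0$ | $\beta$ | $\beta$ |
| $P_2$ | $\beta$ | $1-2\beta$ | $0$ | $\beta$ |
| $P_3$ | $0$ | $\beta$ | $\frac12+\beta$ | $\frac12-2\beta$ |

The rule $z\mapsto\min(z,3)$ has worst-class error $2\beta$. Here $\alpha_1=\frac12+\beta$ and $\alpha_2=\frac12-\beta$, so (5) holds and $u^0$ depends only on $\beta$. Set
$$\rho=\pi_2/\pi_1=\beta^2(u_3^0-u_2^0)/4,\qquad B=4/(\rho\beta^2).$$
Fix $\pi_3=\tau<1/B$ so small that Lemma 4 applies with $u_3-u_2>(u_3^0-u_2^0)/2$.

Take a regular sequence and apply Lemma 3 to the first three symbols. Either some class $j$ is lost at symbol $j$, where it has more than half its mass, or
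$$\pi_1m_1\ge\beta\pi_2m_2,\qquad\pi_2m_2\ge\beta\pi_3m_3,\qquad\pi_3m_3\ge\beta\pi_1m_1.$$
In the second case $m_1,m_2\le B\tau m_3$, so $m_3=1$ and Lemma 4 applies. At $z=4$,
$$p_{z1}g_{12}\ge\frac{\beta\pi_1m_2}{2}\ge\frac{\beta^2\tau}{2\rho}=\frac{2\tau}{u_3^0-u_2^0}>\frac{\tau}{u_3-u_2}\ge p_{z3}g_{23}.$$
By (3), $t_{z2}$ has the sign of $p_{z1}g_{12}-p_{z3}g_{23}$, so it is positive. Then (7) gives $\liminf(f_2(z)-f_3(z))>0$, and class 3 is lost at symbol 4.

In both cases, $\liminf\max_k\mathrm{Err}_k\ge\frac12-\varepsilon/3$.

### B.6 Conclusion

Fix $L$. There is $\eta_0>0$ such that, whenever
$$n\ge1/\eta_0,\qquad N\ge n/\eta_0,\qquad\|G-I\|\le\eta_0,\qquad\|\hat p-p\|_\infty\le\eta_0,\tag{12}$$
every $\eta_0$-solution, for every $m$, has worst-class error under $P$ at least the bound of B.4 or B.5 minus $\varepsilon/3$. Otherwise we could take counterexamples with $\eta_0\to0$, normalize their margins, and extract a regular subsequence that contradicts that bound.

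Choose $\eta\le\eta_0$ small enough. Under the hypotheses of the theorem, (12) then holds with probability tending to one, by the law of large numbers and the singular value bound of Appendix A. Also, passing from $P$ to a distribution within distance $\eta$ changes each class error of any classifier by at most $\varepsilon/3$. This proves Theorem 1. ∎

## Appendix C. Proof of Theorem 2

Since $\|G-I\|\to0$ and $\hat p\to p$ in probability, it suffices to argue along sequences on which both hold. Let $h^*(z)$ be a class maximizing $P_y(z)$, so that
$$\mathcal E^*=\sum_z\sum_{y\ne h^*(z)}P_y(z).$$

**(a)** At a symbol with both classes, Lemma 3 shows that $f_1-f_2$ converges to a positive multiple of $P_1(z)-P_2(z)$.

Suppose that only class $j$ is present, and let $k$ be the other class. In the configuration from the proof of Lemma 3, this symbol costs at least $p_{zj}(m_j-f_j(z)+f_k(z))_+^2/2$. A zero code and a suitable shift reduce its cost to zero. The same comparison gives $\liminf(f_j(z)-f_k(z))\ge m_j>0$. Hence $\mathcal E\to\mathcal E^*$.

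**(b)** Here $q=Uz+V\xi$. Put $\Psi_z(v)=\sum_yp_{zy}\operatorname{dist}^2(v,\mathcal M_y)$. Feasibility gives
$$\|\theta\|^2/n\ge(1-o(1))\sum_z\Psi_z(Uz).$$
Conversely, any fixed $U$ is made feasible by $V=EG^{-1}\Xi^\top$, where $E$ collects the shortest corrections. So $\|\theta\|^2/n\le\sum_z\inf\Psi_z+o(1)$, and $\Psi_z(Uz)\to\inf\Psi_z$ for each $z$. The gradient of $\Psi_z$ is Lipschitz and the test noise $V\xi$ vanishes in probability. Thus $\nabla\Psi_z(v)\to0$ in probability at the test output $v$.

Let $k$ be a largest coordinate of $v$. Let $v+d_y$ be the projection of $v$ onto $\mathcal M_y$, so that $\nabla\Psi_z(v)=-2\sum_yp_{zy}d_y$. Since $v+m_ke_k\in\mathcal M_k$, we have $(d_k)_k\le m_k$.

For $y\ne k$, the optimality conditions of the projection give $d_y=\sum_{j\ne y}\nu_j(e_y-e_j)$ with $\nu_j\ge0$. If $\nu_j>0$, then constraint $j$ is tight, so $v_j-\nu_j\ge v_k-\nu_k$ and hence $\nu_j\le\nu_k$. It follows that
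$$m_y\le v_y-v_k+\nu_k+\sum_j\nu_j\le K\nu_k,$$
that is, $(d_y)_k\le-m_y/K$. Since $p_{zy}m_y=P_y(z)$, we obtain
$$-\tfrac12\partial_k\Psi_z(v)\le P_k(z)-\frac1K\sum_{y\ne k}P_y(z).$$
With probability tending to one, the predicted class therefore satisfies $\sum_{y\ne k}P_y(z)\le KP_k(z)$. If $k\ne h^*(z)$, the right side is at most $K\sum_{y\ne h^*(z)}P_y(z)$. If $k=h^*(z)$, the symbol makes its optimal contribution. Summing over $z$ proves (b).

**(c)** After undersampling, $p_{zy}=P_y(z)/K$. Fix an increasing unit vector $u$ depending only on $K$. The positions (3) at any symbol then differ by at most a constant $D_K$. By (4), and because the mean minimizes the squared deviation,
$$J^*\le\sum p_{zy}(t_{zy}-t_{z,h^*(z)})^2\le D_K^2\mathcal E^*/K.$$
If $f_y(z)-f_j(z)\le1/2$ for some $j\ne y$, every example in the cell $(z,y)$ has $\|r_i\|^2\ge1/8$. Lemmas 1(a) and 2 give $\|R\|_F^2/n\le J^*+o(1)$, so such cells have total mass at most $8J^*+o(1)$. All other cells are classified correctly with probability tending to one. Hence $\mathcal E\le8D_K^2\mathcal E^*+o(1)$. ∎

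## Appendix D. Proof of Theorem 3

The network has $\mathcal C=O(\sqrt n)$, a scale at which the usual norm-based bounds do not tend to zero. We first prove a uniform law at this scale. Let $P_n$ be the empirical law of $\omega=(z,y,g)$, and let $\mathcal F$ be the symmetric convex hull of $\{z\mapsto\phi(v^\top z):\|v\|\le1\}$.

**Lemma 5.** *If $\ell(t,\omega)$ is bounded and 1-Lipschitz in $t$, then for every fixed $B$,*
$$\sup_{h\in\mathcal F}\big|(P_n-P)\,\ell(B\sqrt n\,h(z),\omega)\big|\to0\quad\text{in probability}.$$

*Proof.* We use three standard facts from [25, §§2.3, 2.5, 2.6, 2.10]. A pointwise measurable VC-subgraph class with a square-integrable envelope is Donsker. The symmetric convex hull of a Donsker class is Donsker. A Donsker class with bounded means is totally bounded in $L^2(P)$, and for independent random signs $\sigma_i$ it satisfies
$$\Omega(\delta):=\limsup_n\ \mathbb E\sup_{\|h-h'\|_{L^2}\le\delta}\Big|\frac1{\sqrt n}\sum_i\sigma_i(h-h')(z_i)\Big|\ \longrightarrow\ 0\quad\text{as }\delta\to0.$$
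These facts apply to $\mathcal F$, whose envelope is $\|z\|$.

Cover $\mathcal F$ by finitely many $L^2$ balls of radius $\delta$ centered in $\mathcal F$. Within one ball, subtract the loss at its center. The center's own expected deviation is $O(n^{-1/2})$, because $\ell$ is bounded. Symmetrization and the contraction inequality then bound the expected supremum over the ball by $4B\Omega(\delta)+o(1)$.

By the bounded differences inequality, each of these finitely many suprema is within $o_P(1)$ of its expectation. Their maximum is therefore at most $4B\Omega(\delta)+o_P(1)$. Let $\delta\to0$. ∎

Put $f^*(z)=\mathbb E[T\mid z]$, $\zeta=T-f^*(z)$ and $\Sigma=\mathbb E[\zeta\zeta^\top]$.

**Upper bound on the cost.** One-hidden-layer networks with a bounded nonconstant activation are dense in $L^2$ of any finite measure [26]. Applying this to $\phi(t)-\phi(t-1)$, we can approximate $f^*$ in $L^2(P)$ by a fixed two-layer ReLU network $h(z)$.

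The matrix $E$ with columns $T_i-h(z_i)$ satisfies
$$EE^\top/n\to\Sigma+\mathbb E[(f^*-h)(f^*-h)^\top].$$
Its columns have a finite second moment, so their largest norm is $o_P(\sqrt n)$. Apply Lemma 1(b) and (c) with $L=2$, and then let $h$ approach $f^*$. This gives $\mathcal C(\theta)/\sqrt n\le\operatorname{tr}\Sigma^{1/2}+o_P(1)$. By Lemma 1(a),
$$\operatorname{tr}\big((RR^\top/n)^{1/2}\big)\le\operatorname{tr}\Sigma^{1/2}+o_P(1).\tag{13}$$

**The signal part is uncorrelated with the label noise.** The residuals are $r_i=T_i-f(z_i)$, and $\|R\|_F\le\|R\|_*$. Hence there is a constant $B$ such that, with probability tending to one, $P_n\|f\|^2\le B$ and every coordinate $f_k$ lies in $B\sqrt n\,\mathcal F$.

Let $f_k^M$ denote $f_k$ clipped to $[-M,M]$. Since $\zeta$ is bounded and $\mathbb E[\zeta\mid z]=0$, Lemma 5 gives $P_n[\zeta f_k^M]\to0$ for each $M$. Also $P_n|f_k-f_k^M|\le B/M$. Letting $M\to\infty$ shows that $P_n[\zeta f^\top]\to0$ in probability. Consequently
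$$RR^\top/n=\Sigma+A_n+o_P(1),\qquad A_n=P_n[(f^*-f)(f^*-f)^\top].$$

**Consistency.** The map $A\mapsto\operatorname{tr}((\Sigma+A)^{1/2})$ is continuous on positive semidefinite matrices. It exceeds $\operatorname{tr}\Sigma^{1/2}$ whenever $A\ne0$, because no eigenvalue decreases and their sum increases. The matrices $A_n$ are bounded with probability tending to one, so (13) forces $A_n\to0$ in probability.

Apply Lemma 5 with $\ell(t,\omega)=\min(1,|t-f_k^*(z)|)$. It shows that $f(z)-f^*(z)\to0$ in probability at a fresh $z$. The test noise contributes $o_P(1)$ by Lemma 1(a). This proves the first claim of the theorem.

For (a), the training labels are fitted because $w>0$. We have $f_k^*(z)=\mathbb E[w\mid z]\,Q(y=k\mid z)$. The excess error of the prediction $\hat y$ under $Q$ is therefore
$$\mathbb E_P\big[\max_kf_k^*(z)-f_{\hat y}^*(z)\big]\le\mathbb E_P\min\big(\|w\|_\infty,\ 2\|q(x,\theta)-f^*(z)\|_\infty\big),$$
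which tends to zero in probability.

For (b), $q_1(x_i)/q_2(x_i)=y_i$ by (2). Moreover $f_2^*=\mathbb E[w\mid z]>0$ and $f_1^*/f_2^*=\mathbb E_Q[y\mid z]$. The continuous mapping theorem completes the proof. ∎
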